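# Large-scale Charging of Electric Vehicles: When Finite Notice Is as Good as Clairvoyance

Claude

*Autonomous unpublished manuscript*

**Abstract.** The scheduling of on/off electric vehicle (EV) chargers under deadlines, convex non-completion penalties and convex time-varying costs is considered. Time is slotted, each vehicle stays at most $T$ slots, at most $M$ chargers run at once, and profit is undiscounted. The scheduler learns arrivals and costs exactly, a fixed number of slots ahead. It is shown that some finite notice yields exactly the clairvoyant profit on every finite instance if and only if the marginal costs and penalties satisfy an explicit alignment condition. With any common convex penalty, the condition holds for constant costs and for valley filling with an integer base load.

Under alignment, the worst-case notice is $\Theta(T^2\log 2M+MT\log T)$ slots. With $O(MT^2)$ slots of notice, an optimal policy runs in polynomial time. For arbitrary linear prices, where alignment can fail, one extra charger and $O(MT)$ slots of notice give at least the clairvoyant profit.

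**Index Terms:** Charging of electric vehicles; deadline scheduling; forecast horizons; valley filling; index policies.

## I. Introduction

A large charging facility must decide, slot by slot, how much power to draw and which vehicles receive it. Three features make these decisions depend on the future.

First, a vehicle can use only one charger. The choice between a short urgent request and a long flexible one therefore depends on when the facility will next be congested. Second, energy has a varying cost and unfinished requests carry penalties, so the right load today depends on the value of energy tomorrow. Third, stays overlap. A distant arrival can displace a vehicle, which displaces an earlier one, and so on back to the present.

Reservations and advance prices reveal part of the future. This paper asks when a bounded part is enough to make every decision exactly as well as a scheduler that knows everything.

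### A. Summary of Results

We consider equal-rate on/off chargers, bounded stays, undiscounted profit, and exact notice of both arrivals and costs.

Theorem 1 classifies all finite families of convex costs and penalties. A finite notice suffices precisely when they are *aligned* (Definition 2). The notice is then bounded in terms of $M$ and $T$ alone, whatever the traffic and however small the price differences. With a longer, still polynomial, notice, the policy runs in polynomial time.

Theorem 2 shows that the bound has the right order. Constant-cost charging with a strictly convex penalty needs $\Theta(T^2\log 2M)$ slots if requests of length $T/2$ are allowed. Valley filling with a strictly convex cost and a high linear penalty needs $\Theta(MT\log T)$ slots for $M\ge2$.

Proposition 1 covers arbitrary linear prices and discounting, at the expense of one more charger. None of these results determines the optimal policy when no notice is available.

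### B. Related Work

Yu, Xu and Tong [1], [2] model EV charging as a restless bandit with Markov costs. They prove indexability, and optimality of Whittle's index policy when the power limit does not bind. An optimal index policy need not exist when it does [2]. Xu, Pan and Tong [3] allow load-dependent costs and prove the less laxity and longer processing time (LLLP) principle. It holds on every sample path, but it orders only some pairs of vehicles and does not determine the load. Offline valley filling is studied in [6].

Without notice, no online multiprocessor scheduler meets all feasible deadlines [4], even for sporadic tasks [5]. Knowing the optimal load profile is not enough either [7]. Extra resources are a standard remedy [8]. Lookahead results in other online problems give a loss that decays with the window [9]–[11]. Exact forecast horizons are a classical subject in production planning [12]. We know of no published exact horizon for the charging objectives considered here.

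We use Horn's flow model [13], monotone minimum cuts [14], the level decomposition of convex network problems [15], and a greedy argument of the kind in [16]. The main work is in Lemmas 2 and 3. Part 1 of Lemma 2 is similar in spirit to the crossing lemma of [17].

## II. Problem Formulation

### A. Deadline Scheduling with Notice

We use the vehicles of [1] and load-dependent costs as in [3].

- **A1.** Vehicle $l$ is present in the slots $W_l=\{r_l,\dots,d_l\}$, where $|W_l|\le T$ and $T\ge2$. Its demand is an integer $B_l\le\bar B$. We write $D=T-1$.
- **A2.** A vehicle receives zero or one unit per slot and pays $1$ per unit. Preemption is free.
- **A3.** Each vehicle belongs to one of finitely many classes. Class $\kappa$ has a nondecreasing convex penalty $F_\kappa$ on unmet demand, with $F_\kappa(0)=0$. Its *marginal values* are
$$w_\kappa(k)=1+F_\kappa(k)-F_\kappa(k-1),\qquad 1\le k\le\bar B .$$
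- **A4.** Slot $t$ has an exogenous grid state $s[t]$ from a finite set. State $s$ allows a load of at most $M_s\le M$, with *marginal costs* $c_s(1)\le\dots\le c_s(M_s)$. A load $u$ costs $C_s(u)=\sum_{k\le u}c_s(k)$.
- **A5.** An instance is any finite set of vehicles together with any sequence of grid states.
- **A6.** In slot $t$, a policy with *notice* $H$ knows the vehicles that arrive by slot $t+H$ and the grid states up to that slot.

The lists in A3 and A4 form the *tariff*. If a schedule $x$ gives $x_l$ units to vehicle $l$ and has load $x[t]$ in slot $t$, its profit is
$$G(x)=\sum_l\big(x_l-F_{\kappa_l}(B_l-x_l)\big)-\sum_t C_{s[t]}(x[t]).\tag{1}$$

### B. A Performance Upper Bound

Let $V(I)$ be the largest profit of any schedule for the instance $I$.

**Definition 1.** A policy is *clairvoyant-optimal* if it earns $V(I)$ on every instance $I$. For a given tariff and $T$, let $H^*$ be the least notice for which such a policy exists, or $\infty$ if there is none.

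Such a policy maximizes expected profit under every probability law on instances, Markov or not.

## III. Alignment and Finite Notice

### A. Aligned Tariffs

A *breakpoint* is a number that appears in some list of the tariff.

**Definition 2 (Alignment).** A grid state *skips* $p$ if it has a marginal cost below $p$ and none equal to $p$. A class *skips* $p$ if it has a marginal value above $p$ and none equal to $p$. The tariff is *aligned* if no breakpoint is skipped both by a state and by a class.

The following examples have one class, which never skips its own marginal values.

1. *Constant cost.* All marginal costs equal $c$, and the power limit may vary. No state skips $c$, so the tariff is aligned.
2. *Valley filling.* The state $s\in\{0,\dots,M\}$ is a base load. Here $M_s=M-s$ and $c_s(u)=g(s+u)$, where $g$ is nondecreasing. No state skips any $g(k)$, so the tariff is aligned.
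3. *Varying linear prices with a fixed limit*, as in [1]. The cheapest state skips every other price. The tariff is aligned exactly when each of those prices is a marginal value or exceeds all marginal values.

### B. The Characterization

Put
$$H_1=D^2\big(1+\lceil\log_2M\rceil\big),\qquad H_2=MD\big(1+\lceil\log_2D\rceil\big),\qquad H_0=\max\{H_1,H_2\}.$$

**Theorem 1 (Characterization, notice and complexity).** *Assume A1–A6.*

1) *$H^*$ is finite if and only if the tariff is aligned.*

2) *If the tariff is aligned, then $H^*\le H_0$.*

3) *If the tariff is aligned, there is a clairvoyant-optimal policy with notice*
$$H_0+3D(MD+1)+D=O(MT^2)$$
*whose running time per slot is polynomial in $M$, $T$, the size of the tariff and the number of known vehicles.*

*Proof.* Parts 2 and 3 are proved in Section IV. Necessity in part 1 is proved in Appendix D. ∎

## IV. The Criticality Index Policy

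Call the present slot $0$, and let $B_l$ denote remaining demand. Let $R$ be the set of *current* vehicles, those present with $B_l\ge1$. Charging $S\subseteq R$ leaves an instance $I_S$ on the slots $t\ge1$. In $I_S$, windows exclude slot $0$ and may be empty. The scheduler knows only part of $I_S$.

### A. Levels and Critical Vehicles

A *network* consists of vehicles with windows and integer demands $b_l$, and slots with integer capacities $m_t$. Let $\varphi$ be the largest number of units that can be delivered in it. A *cut* $X=(J,A)$ is a set of vehicles together with a set of slots. By the max-flow min-cut theorem, $\varphi$ is the minimum of
$$\operatorname{cap}(X)=\sum_{l\notin J}b_l+\sum_{l\in J}|W_l\setminus A|+\sum_{t\in A}m_t.\tag{2}$$
This function is submodular, so there is a least minimum cut. Its vehicles are called *critical*. The *critical set* of the network is the set of current vehicles that are critical.

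For a number $\lambda$ that is not a breakpoint, let $N_\lambda(S)$ be the network obtained from $I_S$ by keeping supply cheaper than $\lambda$ and demand worth more than $\lambda$:
$$m_t=\#\{u:c_{s[t]}(u)<\lambda\},\qquad b_l=\#\{k\le B_l-\mathbf 1_{l\in S}:w_{\kappa_l}(k)>\lambda\}.$$
It changes only at breakpoints. We fix one $\lambda$, called a *level*, in each open interval that the breakpoints determine. For $l\in R\setminus S$, define
$$\theta_l(S)=\sup\{\lambda\in\mathbb R: l\text{ is critical in }N_\lambda(S)\}.$$

**Lemma 1 (Greedy actions).** *Start from $S_0=\emptyset$. Form $S_k$ by adding a vehicle of $R\setminus S_{k-1}$ with the largest $\theta_l(S_{k-1})$, and call this value $\theta^k$. Let $\bar k=\min\{|R|,M_{s[0]}\}$. For $k\le\bar k$, the set $S_k$ is the first action of an optimal schedule if both of the following hold:*

- *$k=0$ or $\theta^k\ge c_{s[0]}(k)$;*
- *$k=\bar k$ or $\theta^{k+1}\le c_{s[0]}(k+1)$.*

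The proof is in Appendix A.

### B. Nesting across Futures

The numbers $\theta_l$ can depend on the distant future. We show that the comparisons needed in Lemma 1 can nevertheless be settled from a bounded window.

An *$H$-completion at level $\lambda$* is any finite network, with stays of at most $T$ slots, that agrees with $N_\lambda(S)$ on the capacities of slots $t\le H$ and on the vehicles with $d_l\le H$.

**Lemma 2 (Nesting).** *Let the tariff be aligned, let $H\ge H_0$, and fix $S$.*

1) *The critical sets of two $H$-completions at the same level are nested.*

2) *If $\lambda>\lambda'$ are levels, the critical set of every $H$-completion at $\lambda$ is contained in that of every $H$-completion at $\lambda'$.*

The proof is in Appendix B. All these critical sets therefore form a single chain, which ranks the current vehicles consistently for every future.

This ranking respects LLLP among unchosen vehicles of one class. By (2), $l$ is critical exactly when $b_l>|W_l\setminus A|$. Suppose that $j$ has no more laxity and no less demand than a critical vehicle $i$. Then $b_j-b_i\ge(d_j-d_i)^+$, so $j$ is critical too.

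### C. Tests and the Policy

For $h\ge0$ and $Z\subseteq(h,h+D]$, the *test* $(\lambda,h,Z)$ is the following network. It keeps the vehicles of $N_\lambda(S)$ that arrive by $h$, and the capacities up to $h$. Later slots have capacity zero if they lie in $Z$, and unlimited capacity otherwise. A test can be built with notice $h$, and it is an $H$-completion for every $H\le h$.

**Lemma 3 (Tests).** *Fix $S$ and a level $\lambda$.*

1) *For every $h$, some test $(\lambda,h,Z)$ has the same critical set as $N_\lambda(S)$.*

2) *With notice $H=H_0+3D(MD+1)+D$, one can compute in polynomial time at most $(MD+1)T^2$ tests, all with $H_0\le h\le H$, one of which has the same critical set as $N_\lambda(S)$.*

The proof is in Appendix C. For part 2 of Theorem 1, the policy uses all $2^D$ tests with $h=H_0$ at each level. For part 3, it uses the tests of Lemma 3(2).

**Algorithm 1: Criticality index policy**

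1. Set $S=\emptyset$.
2. While $|S|<M_{s[0]}$:
   - Let $p=c_{s[0]}(|S|+1)$.
   - For each $l\in R\setminus S$, let $\nu_l$ count the tests at levels above $p$ in which $l$ is critical.
   - If no $\nu_l$ is positive, leave the loop. Otherwise add to $S$ a vehicle with the largest $\nu_l$.
3. Charge the vehicles in $S$.

Unlike Whittle's index, $\nu_l$ depends on the other known vehicles.

*Proof of Theorem 1, parts 2 and 3.* Suppose that the algorithm adds $l$. It is critical in a test above $p$. By Lemma 2(2), it is critical in the true network at every level below $p$. Hence $\theta_l(S)\ge p$.

Next suppose that, at some level above $p$, the true critical set contains an unchosen vehicle $l'$ but not $l$. By Lemma 3, this set is the critical set of a counted test. By Lemma 2, every critical set that contains $l$ also contains $l'$. Then $\nu_{l'}>\nu_l$, a contradiction. So $l$ maximizes $\theta_l(S)$.

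If the algorithm stops because no index is positive, Lemma 3 gives $\theta_l(S)\le p$ for every unchosen $l$. Lemma 1 now shows that the action begins an optimal schedule, whatever the future is. Induction over the slots proves clairvoyant optimality.

Each test takes one maximum flow computation. Lemma 3(2) therefore gives the running time in part 3. ∎

The policy uses only the order of the entries in the tariff, and optimality on a finite instance is preserved under limits of tariffs. Two consequences follow for a single class.

- With a constant cost $c\le1$, one policy is optimal for all convex penalties at once.
- In valley filling, one policy delivers the maximum energy and, subject to that, minimizes every convex generation cost. In particular, it minimizes the peak total load among schedules of maximum energy.

## V. Sharpness and Unaligned Prices

### A. The Notice That Is Needed

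**Theorem 2 (Tight orders).** *Let $T\ge8$ and $a=\lfloor T/2\rfloor$.*

1) *Take a constant cost $c$, a constant limit $M$, and one class with $c<w(1)<w(2)$ and $\bar B\ge a$. Then*
$$a\big\lfloor(a-1)\ln(M+\tfrac12)\big\rfloor\le H^*\le H_1 .$$

2) *Take valley filling with $M\ge2$, strictly increasing $g$, and one class with constant marginal value $w>g(M)$. Then*
$$a(M-1)\ln\tfrac{a+1}{2}\le H^*\le H_2 .$$

*Hence the largest $H^*$ over aligned tariffs is $\Theta(T^2\log 2M+MT\log T)$.*

*Proof.* See Appendix E. ∎

In particular, no notice that depends on $T$ alone serves facilities of all sizes. This is already so for the constant cost and quadratic penalty used in [1], taken without discounting.

### B. One Spare Charger

The next proposition adapts the averaging of shifted horizons in [9] to on/off charging.

**Proposition 1.** *Take arbitrary linear prices, vehicle-specific convex penalties and any discount factor $\beta\in(0,1]$. There is a policy with limit $M+1$ and notice $2(M+1)T$ that earns, on every instance, at least the clairvoyant profit under limit $M$.*

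*Proof.* See Appendix F. ∎

## VI. Conclusion

For undiscounted on/off charging with bounded stays, alignment of the tariff decides whether finite notice can replace knowledge of the whole future. When it can, we have determined the order of the worst-case notice. Two questions remain open: whether polynomial running time is possible at that order, and how much notice typical random traffic requires.

## Appendix

We first record three standard facts about networks. The *residual graph* of a schedule $y$ has one arc for each pair $(l,t)$ with $t\in W_l$. The arc is $t\to l$ if $y$ charges $l$ in $t$, and $l\to t$ otherwise. Let $|y|$ be the number of units delivered. Direct counting in (2) gives
$$\operatorname{cap}(X)-|y|=\sum_{l\notin J}(b_l-y_l)+\sum_{t\in A}(m_t-y[t])+\#\{\text{arcs leaving }X\}.\tag{3}$$

**(F1)** For a maximum schedule and a minimum cut, every term in (3) vanishes. Vehicles outside $J$ are completed and are not charged in $A$. Vehicles in $J$ are charged throughout $W_l\setminus A$. Slots in $A$ are full.

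**(F2)** A vehicle is critical exactly when $b_l\ge1$ and lowering $b_l$ by one leaves $\varphi$ unchanged. Indeed, this change lowers by one the capacity of exactly those cuts that omit $l$.

**(F3)** Raising demands or lowering capacities can only enlarge the least minimum cut. To see this, let $X$ and $X'$ be the old and new least cuts. The difference $\operatorname{cap}'-\operatorname{cap}$ is nonincreasing in the cut, so
$$\operatorname{cap}(X\cap X')-\operatorname{cap}(X)\le\operatorname{cap}(X')-\operatorname{cap}(X\cup X')\le\operatorname{cap}'(X')-\operatorname{cap}'(X\cup X')\le0 .$$
Hence $X\subseteq X'$.

### A. Proof of Lemma 1

*1) Decomposition into levels.* Write $B^S_l=B_l-\mathbf 1_{l\in S}$. Maximizing (1) is a minimum-cost flow problem. By integrality and duality, $V(I_S)+\sum_lF_{\kappa_l}(B^S_l)$ is the minimum over real $\alpha,\pi$ of
$$\sum_l\sum_{k\le B^S_l}(w_{\kappa_l}(k)-\alpha_l)^++\sum_l\sum_{t\in W_l}(\alpha_l-\pi_t)^++\sum_t\sum_u(\pi_t-c_{s[t]}(u))^+ .$$
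Only the finitely many slots covered by windows are included. This expression is the integral over $\lambda$ of the capacity, in $N_\lambda(S)$, of the cut $(\{l:\alpha_l>\lambda\},\{t:\pi_t>\lambda\})$.

Let $p_0$ be the smallest breakpoint. Below $p_0$, the full cut is minimum. Above $p_0$, the least minimum cuts decrease with $\lambda$ by (F3), and they are eventually empty. One pair $(\alpha,\pi)$ therefore realizes all these cuts, and
$$V(I_S)=-\sum_lF_{\kappa_l}(B^S_l)+\int\varphi(N_\lambda(S))\,d\lambda.\tag{4}$$

*2) Marginal values.* Put $U(S)=|S|+V(I_S)$. An optimal action maximizes $U(S)-C_{s[0]}(|S|)$.

Let $l\in R\setminus S$ and $w=w_{\kappa_l}(B_l)$. Adding $l$ to $S$ lowers $b_l$ by one exactly when $\lambda<w$. By (F2) and (F3), $\varphi$ then drops by one for $\theta_l(S)<\lambda<w$ and is otherwise unchanged. Thus (4) gives
$$U(S\cup\{l\})-U(S)=\theta_l(S)\ge p_0 .$$
Let $\sigma_\lambda(S)$ be the total demand of $N_\lambda(S)$ minus $\varphi$. Adding $l$ lowers $\sigma_\lambda$ by one if $l$ is critical, and leaves it unchanged otherwise. Therefore
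$$U(S)=U(\emptyset)+p_0|S|+\int_{p_0}^\infty\big(\sigma_\lambda(\emptyset)-\sigma_\lambda(S)\big)d\lambda.\tag{5}$$

*3) The greedy sets.* We claim that $S_k$ minimizes every $\sigma_\lambda$ among sets of size $k$. This is clear if each of the first $k$ vehicles was critical at $\lambda$ when it was added.

Otherwise, for some $n<k$, no vehicle of $R\setminus S_n$ is critical in $N_\lambda(S_n)$. Let $(J,A)$ be the least minimum cut of that network. For any $S\subseteq R$, each vehicle in $J$ has at least as much demand under $S$ as under $S_n$. By (2), the shortfall of a network is at least $\sum_{l\in J}(b_l-|W_l\setminus A|)-\sum_{t\in A}m_t$, with equality for $N_\lambda(S_n)$. Hence
$$\sigma_\lambda(S)\ge\sigma_\lambda(S_n)\ge\sigma_\lambda(S_k).$$

By (5), $S_k$ maximizes $U$ among sets of size $k$. The increments $\theta^k$ are nonincreasing by (F3), and marginal costs are nondecreasing. The two conditions of the lemma therefore identify an optimal $k$. ∎

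### B. Proof of Lemma 2

Let $N$ and $N'$ be $H$-completions at levels $\lambda\ge\lambda'$. Give them the same vehicles by adding vehicles of zero demand. Primes refer to $N'$. We have $b_l\le b'_l$ when $d_l\le H$, and $m'_t\le m_t\le M$ when $t\le H$.

Let $(J,A)$ and $(J',A')$ be the least minimum cuts. Put $P=J\setminus J'$ and $Q=J'\setminus J$. If the lemma fails, then $P$ contains a current vehicle $j$ and, by alignment, one of the following cases occurs.

- **Case 1.** Some breakpoint $p\in(\lambda',\lambda)$ is skipped by no class. A vehicle $l\in P$ with $d_l\le H$ has a remaining unit worth more than $p$, and hence one worth exactly $p$. So $b'_l\ge b_l+1$.
- **Case 2.** Some breakpoint $p\in(\lambda',\lambda)$ is skipped by no state. Then $m_t\ge m'_t+1$ whenever $t\le H$ and $m'_t\ge1$.
- **Case 3.** We have $\lambda=\lambda'$, and $Q$ also contains a current vehicle.

We show that $H\ge H_1$ excludes Cases 1 and 3, and that $H\ge H_2$ excludes Cases 2 and 3. The idea is that one schedule has a lead over the other on the vehicles of $P$. This lead must grow geometrically, but the vehicles present can hold only a bounded lead.

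*1) The lead.* By (F2), $N$ has a maximum schedule $x$ that leaves $j$ unfinished. Let $y$ be a maximum schedule of $N'$. For $l\in P$, define
$$z_l(t)=\mathbf 1_{l=j}+\sum_{u=1}^t\big(x_l[u]-y_l[u]\big).$$
By (F1), $y$ completes $l$. Hence
$$z_l(d_l)\le b_l-b'_l\le0\qquad\text{if }d_l\le H.\tag{6}$$

Call $t$ a *transfer slot* if $t\in A\setminus A'$. For $1\le t\le H$, (F1) gives three facts.

**(a)** If $t$ is not a transfer slot, no $z_l$ decreases. Either $t\notin A$, and $x$ charges every present vehicle of $P$, or $t\in A'$, and $y$ charges none of them.

**(b)** If $t\in A'\setminus A$, then $z_l$ increases by one for every present $l\in P$.

**(c)** In a transfer slot, $\sum_{l\in P}z_l$ increases by at least $m_t-m'_t+n_Q(t)$, where $n_Q(t)$ counts the present vehicles of $Q$.

To see (c), let $n$ count the present vehicles of $J\cap J'$. The schedule $x$ fills the slot from $J$, so it charges at least $m_t-n$ vehicles of $P$. The schedule $y$ charges all present vehicles of $J'$, so it charges at most $m'_t-n-n_Q(t)$ vehicles of $P$.

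For $0\le t\le H$, define
$$\Phi(t)=\sum_{l\in P}z_l(t)+\sum_{l\in P,\ d_l\le t}(b'_l-b_l),\qquad P(t)=\{l\in P:r_l\le t<d_l\}.$$
By (a) and (c), $\Phi$ is a nondecreasing integer sequence. By (6),
$$1\le\Phi(t)\le\sum_{l\in P(t)}z_l(t).\tag{7}$$

*2) Limits on the lead.* By time $t$, a vehicle of $P(t)$ has been present for at most $D$ slots. For $j$, this count includes slot $0$. Thus $z_l(t)\le D$, and
$$|P(t)|\ge\Phi(t)/D.\tag{8}$$
For $t\ge D$, we have $j\notin P(t)$, and the vehicles of $P(t)$ have been charged only in the last $D$ slots. Hence
$$\Phi(t)\le MD\qquad(D\le t\le H).\tag{9}$$

Now let $t\le H-D$. By (6), every $z_l$ with $l\in P(t)$ is nonpositive by time $t+D$. It can fall only in a transfer slot in which $y$ charges $l$, and $y$ charges at most $M$ vehicles per slot. By (7),
$$(t,t+D]\text{ contains at least }\Phi(t)/M\text{ transfer slots }u\text{ with }m'_u\ge1.\tag{10}$$

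*3) Growth.* Let $t\le H-D$. In Case 1, each vehicle of $P(t)$ departs by $t+D$ and then adds at least one to $\Phi$. By (8),
$$\Phi(t+D)\ge(1+1/D)\,\Phi(t).\tag{11}$$
In Case 2, each slot in (10) adds at least one, by (c). Thus
$$\Phi(t+D)\ge(1+1/M)\,\Phi(t).\tag{12}$$

In Case 3, statements (7)–(10) also hold with the two networks exchanged. The exchanged (7) gives $n_Q(u)\ge1$ for $1\le u\le H$. So (c) and (10) again give (12). The exchanged (10) gives a slot $u\in(t,t+D]$ in $A'\setminus A$. By (b) and (8), $\Phi(u)\ge(1+1/D)\Phi(u-1)$. So (11) holds as well.

*4) Contradiction.* Suppose that a positive integer sequence grows by a factor of at least $1+1/q$ per step, where $q$ is a positive integer. It exceeds $q$ after $q$ steps, and it at least doubles in every further $q$ steps. Hence (11) gives $\Phi(H_1)>MD$ when $H\ge H_1$, and (12) gives $\Phi(H_2)>MD$ when $H\ge H_2$. Each contradicts (9). ∎

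### C. Proof of Lemma 3

Let $X=(J,A)$ be the least minimum cut of $N=N_\lambda(S)$.

*1) Part 1.* Take $Z=A\cap(h,h+D]$. In (2), fix the membership of the slots after $h$, and of the vehicles arriving after $h$, as in $X$. Up to a constant, what remains is
$$\psi(J_1,A_1)=\sum_{l\notin J_1}b_l+\sum_{l\in J_1}|W_l\setminus(A_1\cup Z)|+\sum_{t\in A_1}m_t ,$$
where only vehicles arriving by $h$ and slots up to $h$ vary. The restriction of $X$ is the least minimizer of $\psi$.

In the test, minimizing (2) over the slots after $h$ also gives $\psi$. So the two least minimum cuts contain the same current vehicles.

*2) An interval without defects.* For part 2, let $N^0$ be the known network formed by the vehicles with $d_l\le H$ and the slots up to $H$. Compute a maximum schedule $y$ of $N^0$. It is also a schedule of $N$.

Every vertex of $X$ is reachable, within $X$ in the residual graph of $y$, from a vehicle of $J$ that $y$ leaves unfinished. Otherwise, removing the unreachable vertices would not increase (3), contradicting the minimality of $X$.

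Let $x$ be a maximum schedule of $N$. Let $x^0$ and $X^0$ be the restrictions of $x$ and $X$ to $N^0$, and apply (3) to them in $N^0$. By (F1), only the middle sum can be positive. It counts units that $x$ gives to vehicles with $d_l>H$, all in the last $D$ slots. Hence
$$\operatorname{cap}(X^0)-|y|\le\operatorname{cap}(X^0)-|x^0|\le MD .$$

Now apply (3) to $y$ in $N^0$. A *defect* is an arc leaving $X^0$, located at its slot, or an unfinished vehicle outside $J$, located at its deadline. There are at most $MD$ defects.

Split $(H_0,H-D]$ into $MD+1$ intervals of $3D$ slots. Every vehicle that meets one of them belongs to $N^0$. Some interval $\Gamma$ has no defect. Write its consecutive thirds as $\Gamma_1,\Gamma_2,\Gamma_3$.

*3) Two slots determine the cut.* From now on, "reaches" refers to residual paths whose slots all lie in $\Gamma$. Such a path cannot leave $X$. Let $\mathcal U$ be the set of unfinished vehicles whose windows meet $\Gamma_2$. Their deadlines lie in $\Gamma$, so $\mathcal U\subseteq J$.

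Call a slot of $A\cap\Gamma_1$ *initial* if it reaches every slot of $A\cap\Gamma_1$ that reaches it. Every slot of $A\cap\Gamma_1$ is reached from an initial slot. Let $t_1$ be the latest initial slot. Similarly, let $t_3$ be the earliest initial slot of $A\cap\Gamma_3$. Omit either one if its set is empty.

We claim that $A\cap\Gamma_2$ is exactly the set of slots in $\Gamma_2$ reached from $\mathcal U\cup\{t_1,t_3\}$. Every slot so reached lies in $A$.

Conversely, let $v\in A\cap\Gamma_2$, and take a path in $X$ from an unfinished vehicle to $v$. Consecutive slots on it differ by at most $D$, so it cannot jump over $\Gamma_1$ or $\Gamma_3$. If it visits neither, all its slots lie in $\Gamma_2$ and it starts in $\mathcal U$.

Otherwise, by symmetry, assume that its last visit to $\Gamma_1\cup\Gamma_3$ is in $\Gamma_1$. Then some initial slot $t\le t_1$ reaches $v$. If $t=t_1$, we are done. If $t<t_1$, the path from $t$ to $v$ contains a vehicle $l$ with $t_1\in W_l$, because windows are intervals. There are two possibilities.

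- The arc is $t_1\to l$. Then $t_1$ reaches $v$.
- The arc is $l\to t_1$. Then $t$ reaches $t_1$. Since $t_1$ is initial, it reaches $t$, and hence $v$.

This proves the claim.

*4) The list.* Try all $MD+1$ intervals and all $T^2$ choices of $t_1$ and $t_3$, including omissions. Each choice gives $\Gamma_2=(h,h+D]$ and, by graph search, a set $Z$. One choice has $Z=A\cap\Gamma_2$, and step 1 applies to it. ∎

### D. Proof of Necessity in Theorem 1

For any price $p$, the profit (1) can be written as
$$G(x)=\sum_l\big[x_l-F_{\kappa_l}(B_l-x_l)-p\,x_l\big]+\sum_t\big[p\,x[t]-C_{s[t]}(x[t])\big],$$
where $t$ runs up to the last deadline. Call $x$ *$p$-balanced* if it maximizes each bracket separately, over $0\le x_l\le\min\{B_l,|W_l|\}$ and $0\le x[t]\le M_{s[t]}$. If a $p$-balanced schedule exists, the optimal schedules are exactly the $p$-balanced ones.

Suppose that a breakpoint $p$ is skipped by a state $s$ and by a class $\kappa$. Let $m\ge1$ count the marginal costs of $s$ below $p$. A *unit vehicle* is one of class $\kappa$ whose demand is the least $k$ with $w_\kappa(k)>p$. At $p$ and at all nearby prices, its bracket is maximized only by one unit. Likewise, the bracket of state $s$ is maximized only by load $m$.

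Fix $n>H$. Give each slot $1,\dots,n$ the state $s$ and $m-1$ unit vehicles that stay for that slot only. Add a chain of unit vehicles with windows $\{t,t+1\}$ for $0\le t<n$. With slot $0$ as specified below, this is the *light* instance. The *heavy* instance has one more unit vehicle, with window $\{n\}$.

In the light instance, charge each chain vehicle in its second slot. In the heavy instance, charge it in its first slot. In both, charge all other unit vehicles.

*1) The breakpoint is a marginal cost of a state $s_0$.* Let $m_0$ count the marginal costs of $s_0$ below $p$. Give slot $0$ the state $s_0$ and $m_0$ unit vehicles with window $\{0\}$.

The light schedule is balanced just below $p$, so every optimal light schedule has load $m_0$ in slot $0$. The heavy schedule is $p$-balanced. Every optimal heavy schedule therefore delivers $m_0+nm+1$ units, of which $nm$ are in slots $1,\dots,n$. Its load in slot $0$ is $m_0+1$.

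*2) The breakpoint is a marginal value $w_{\kappa'}(k)$.* Give slot $0$ the state $s$ and $m-1$ unit vehicles with window $\{0\}$. Add a vehicle $i$ of class $\kappa'$, with demand $k$ and window $\{0\}$.

The light schedule with $i$ charged is balanced just below $p$, so every optimal light schedule charges $i$. The heavy schedule without $i$ is balanced just above $p$, so no optimal heavy schedule charges $i$.

In both cases the two instances require different actions in slot $0$. A policy with notice $H$ cannot distinguish them. ∎

### E. Proof of Theorem 2

*1) Upper bounds.* In part 1, two levels separated by a marginal value fall under Case 1 of Appendix B. If they are separated by $c$, the lower level has zero capacity in all slots up to $H$. Every current vehicle with positive demand is then critical at that level, and Lemma 2(2) is immediate. So Lemma 2 holds for $H\ge H_1$.

In part 2, two levels separated by some $g(k)$ fall under Case 2. If they are separated by $w$, the higher level has an empty critical set. So Lemma 2 holds for $H\ge H_2$. Algorithm 1 with $h=H_1$ or $h=H_2$ gives the upper bounds.

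*2) A recursion.* For an integer $q\ge1$, put $E_0=1$ and $E_{k+1}=E_k+\lceil E_k/q\rceil$. Then $E_{k+1}+q\le(1+1/q)(E_k+q)$, so
$$E_k+q\le(q+1)\exp(k/q).\tag{13}$$
Let $Y_k=\{ka,\dots,ka+a-1\}$. In both constructions, group $k$ has the window $Y_k\cup Y_{k+1}$, for $0\le k<K$. The light and heavy instances agree before slot $aK$ and require different actions in slot $0$. This gives $H^*\ge aK$.

*3) Lower bound in part 1.* Take $q=a-1$ and $K=\lfloor q\ln(M+\frac12)\rfloor\ge1$. By (13), $E_K\le aM$.

Deal $E_k$ *free places* cyclically to the slots of $Y_k$, starting at its first slot, for $0\le k\le K$. Occupy the rest of the $M$ places in each slot with *fillers*, which have demand $2$ and stay for that slot only.

Group $k$ consists of $\lceil E_k/q\rceil$ vehicles with $2\le B_l\le a$ and $\sum(B_l-1)=E_k$. Its total demand is then $E_{k+1}$. Add a vehicle $i$ with demand $1$ and window $\{0\}$. This is the light instance. The heavy instance also has a filler in each free place of $Y_K$.

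Requests of at most $a$ units each, with total $E_k$, fit exactly into the free places of $Y_k$. It suffices to deal their units cyclically, one vehicle after another [18]. In both schedules below, every filler receives one unit.

- In the light instance, charge $i$ and complete group $k$ within $Y_{k+1}$. This is balanced for $c<p<w(1)$. So every optimal schedule charges $i$.
- In the heavy instance, give each member of group $k$ exactly $B_l-1$ units within $Y_k$. This is balanced for $w(1)<p<w(2)$. So no optimal schedule charges $i$.

*4) Lower bound in part 2.* Take $q=M-1$ and $K=1+\lfloor q\ln\frac{a+1}2\rfloor$. By (13), $E_{K-1}\le qa$.

Slot $0$ is *open*, with base load $M-1$. For $1\le k\le K$, open $\lceil E_{k-1}/q\rceil\le a$ slots of $Y_k$. Choose their base loads $s[t]\le M-1$ so that $\sum(M-1-s[t])=E_{k-1}$. Then $\sum(M-s[t])=E_k$. All other slots have base load $M$.

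Group $k$ consists of $E_k$ vehicles of demand $1$. This is the light instance. The heavy instance adds $E_K$ such vehicles with window $Y_K$, as group $K$.

- In the light instance, charge group $k$ in $Y_{k+1}$, so that every open slot has total load $M-1$. This is balanced for $g(M-1)<p<g(M)$. So every optimal schedule idles in slot $0$.
- In the heavy instance, charge group $k$ in $Y_k$, so that every open slot has total load $M$. This is balanced for $g(M)<p<w$. So every optimal schedule charges in slot $0$.

The last assertion of the theorem follows from these bounds and Theorem 1. For $M=1$, part 1 alone suffices, since $T\log T=O(T^2)$. ∎

### F. Proof of Proposition 1

Divide time into frames of $T$ slots, and assign each vehicle to the frame in which it arrives. For $0\le j\le M$, form *$j$-blocks* by cutting before each frame whose number is $j$ modulo $M+1$.

For $1\le j\le M$, let $x^j$ schedule the vehicles of each $j$-block optimally on their own, under limit $M$. With linear prices, profit is a sum over vehicles. The clairvoyant schedule restricts to a feasible schedule of each block, so $x^j$ earns at least the clairvoyant profit. Its load is at most $2M$ in frames congruent to $j$, and at most $M$ elsewhere.

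The average of $x^1,\dots,x^M$ therefore has load at most $M+1$ everywhere, and at most $M$ in frames congruent to $0$. If the penalties are interpolated linearly, concavity shows that the average also earns at least the clairvoyant profit.

For each $0$-block, round its fractional load up in every slot, and choose a best integer schedule under these limits. By flow integrality, no profit is lost. Two $0$-blocks share slots only in frames congruent to $0$. There their fractional loads sum to at most $M$, so the rounded loads sum to at most $M+1$. Elsewhere a single block has load at most $M+1$.

The schedule of a $0$-block depends only on data up to $2M+2$ frames after its start. ∎
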